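# The price of an unknown error covariance in a linear ill-posed problem with repeated measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The right-hand side of a linear equation in a Hilbert space is measured $n$ times. The errors are i.i.d. and sub-Gaussian with a known constant, their covariance $\Sigma$ is unknown, and the solution lies in a known ellipsoid. We show that not knowing $\Sigma$ costs no more than adding to each measurement a white noise of variance
$$\kappa_k=\min\Big\{\lambda_1,\Big(\frac1k\sum_{j>k}\lambda_j^2\Big)^{1/2}\Big\},$$
where the $\lambda_j$ are the eigenvalues of $\Sigma$ and $k$ is proportional to $n$. For every operator and every $\Sigma$, a combination of weighted means is as accurate as the minimax method for the known covariance $\Sigma+\kappa I$, for any $\kappa\ge\kappa_k$ in $[2^{-n},2^n]$. This holds up to a constant for linear functionals, and up to a factor of order $\sqrt{\log n}$ for the solution itself. We obtain an exponential inequality, an almost complete (a.co) rate and a data-driven confidence ball. Conversely, for every operator with non-closed range, every summable bound on the eigenvalues and all large $n$, there is a functional for which the variance cannot be of smaller order than $\kappa_{4n}$.

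## Résumé

**Le prix d'une covariance inconnue dans un problème linéaire mal posé à mesures répétées.** Les erreurs sont sous-gaussiennes, de covariance $\Sigma$ inconnue, et la solution appartient à un ellipsoïde connu. Ignorer $\Sigma$ ne coûte pas plus que l'ajout d'un bruit blanc de variance $\kappa\ge\kappa_k$, avec $k$ proportionnel à $n$ et $2^{-n}\le\kappa\le2^n$. Ceci vaut à une constante près pour les formes linéaires, et à un facteur $\sqrt{\log n}$ près pour la solution. En général, cette variance ne peut pas être d'ordre inférieur à $\kappa_{4n}$.

## Version française abrégée

Lorsque la covariance des erreurs est inconnue, les différences entre les mesures renseignent sur les corrélations du bruit. Nous les utilisons pour remplacer la moyenne empirique par les moyennes pondérées (6), auxquelles on applique une méthode optimale pour le bruit blanc.

Le Théorème 1 donne une inégalité exponentielle et compare l'erreur au risque minimax à covariance connue. Le Théorème 2 fournit la borne inférieure correspondante. Les corollaires donnent une vitesse presque complète et un domaine de confiance.

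## 1. Introduction

Throughout, $H$ is a real separable Hilbert space of infinite dimension, and $A:H\to H$ is linear and injective with $\|A\|\le1$. We want to solve
$$Ax=u_{ex}\tag{1}$$
from $n$ measurements
$$u_i=u_{ex}+\xi_i .\tag{2}$$
The errors are i.i.d. and centred, with $\mathbb E\|\xi_1\|^2<\infty$. Their covariance operator $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, is unknown and need have no relation to $A$. We assume that, for a known $L\ge1$,
$$\mathbb E\exp\langle\xi_1,g\rangle\le\exp\big(\tfrac12L^2\langle\Sigma g,g\rangle\big),\qquad g\in H.\tag{3}$$
Every centred Gaussian law satisfies (3) with $L=1$. The condition is stronger than the moment conditions of [4,8,10].

Dahmani and Bouhmila [4] take the empirical mean as an exhaustive estimate of $u_{ex}$. They study exponential inequalities, almost complete convergence and confidence domains for a Landweber algorithm applied to it. Harrach, Jahn and Potthast [8] prove convergence to the solution of (1) with an estimated noise level. For mildly ill-posed problems, Jahn [10] also estimates the variances along the singular vectors of $A$. He nearly attains the rate that is optimal for independent Gaussian coordinates.

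None of these methods uses the correlations between coordinates, and [8] raises the possibility of estimating the whole covariance. For Gaussian errors the mean is exhaustive when $\Sigma$ is known, but not otherwise. We therefore ask how much of the accuracy available with a known covariance survives when it must be learned from the same measurements.

### 1.1. Risk for a known covariance [5,13]

The solution belongs to an ellipsoid $M=\{Bz:\|z\|\le1\}$ with $B\neq0$ bounded. Source conditions correspond to $B=\rho(A^*A)^\nu$. We estimate $Qx$, where $Q\ne0$ is bounded. The choice $Q=I$ gives the solution, and rank one gives a linear functional. Put $T=AB$ and $\beta(R)=\|(Q-RA)B\|$. For a bounded $S\succeq0$, let
$$r_n^2(S)=\inf_R\Big\{\beta(R)^2+\frac1n\operatorname{tr}(RSR^*)\Big\},\tag{4}$$
where $R$ runs over the Hilbert–Schmidt operators.

This is the worst-case mean square error of the best linear method when the covariance is known to be $S$. For Gaussian errors and invertible $S$, no method has a worst-case mean square error below $r_n^2(S)/11$; see (19). We write $r_{n,d}(S)$ for the supremum of $r_n(S)$ when $B$ is replaced by $B\Pi$, with $\Pi$ an orthogonal projection of rank at most $d$.

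### 1.2. The critical level [9,15,16]

Define
$$\kappa_k=\min\Big\{\lambda_1,\Big(\frac1k\sum_{j>k}\lambda_j^2\Big)^{1/2}\Big\}.\tag{5}$$

The obvious method substitutes an empirical covariance $\hat\Sigma$ for $\Sigma$. Suppose that $k$ is a small multiple of $n$ and $\kappa\ge k^{-1}\sum_{j>k}\lambda_j$. Then $\hat\Sigma+\kappa I$ is comparable to $\Sigma+\kappa I$ by Lemma 1, so substitution attains $r_n(\Sigma+\kappa I)$ up to a constant. This tail sum is familiar from least squares and ridge regression [9,15]. It has the order of $\kappa_k$ when $\lambda_j\asymp j^{-p}$ with $p>1$, but in general it can be much larger.

For example, let the error consist of a few strong correlated components and a white noise of variance $\sigma^2$ on $d_0\gg n$ sensors. The tail sum is then of order $\sigma^2d_0/n$, while $\kappa_k$ is of order $\sigma^2\sqrt{d_0/n}$. We show that the smaller level is the correct one, even though $\hat\Sigma+\kappa I$ is no longer comparable to $\Sigma+\kappa I$ there.

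Squared tail sums and products of independent samples appear in the work of Yata and Aoshima on principal components [16]. The level $\sigma^2\sqrt{d_0/n}$ is that of the spiked covariance transition [2]. Our construction also borrows from split-sample instrumental variables [1], regularized covariance weighting [3] and control variates [14].

## 2. Results

Let $n\ge7$ and $N=\lfloor n/7\rfloor$, and let $\bar u$ be the mean of $u_1,\dots,u_N$. The differences
$$Z_i=(u_{N+2i-1}-u_{N+2i})/\sqrt2,\qquad 1\le i\le3N,$$
are centred with covariance $\Sigma$. Split them into three groups of size $N$, and let $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$ be the corresponding averages of $Z_i\otimes Z_i$. For $\kappa>0$ and $j\ge0$, put
$$D_j=2^{-j}N\,TT^*+\kappa I,\qquad \tilde u_j=\big(I+\hat\Sigma_2D_j^{-1}\hat\Sigma_1D_j^{-1}\big)^{-1}\bar u .\tag{6}$$
Each $\tilde u_j$ is a combination of the measurements with real weights summing to one. The weights involve only inner products between different groups. The squared norms of the errors, which carry the trace of $\Sigma$, never enter.

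The estimator is built from sums $\sum_j\Pi_jR\tilde u_j$. Here $R$ is optimal for white noise of variance $\kappa$, and the $\Pi_j$ are orthogonal projections. Appendix A explains how the $\Pi_j$ and $\kappa$ are chosen from the data.

**Theorem 1.** *There are constants $c,C>0$, depending only on $L$, with the following property. From $A,B,Q,L$ and the measurements one can construct an estimator $\hat\theta$ and a radius $\hat r$ such that, for every error law satisfying (3), every $x\in M$ and every $t\ge1$,*
$$\mathbb P\big\{\|\hat\theta-Qx\|>C\sqrt t\;\hat r\big\}\le2e^{-t}+Ce^{-cn}.\tag{7}$$
*Moreover, for every $\kappa\in[2^{-n},2^n]$ with $\kappa\ge\kappa_{\lceil cn\rceil}$,*
$$\mathbb P\big\{\hat r^2>C\log\big(2\min(n,\operatorname{rank}Q)\big)\,r_n^2(\Sigma+\kappa I)\big\}\le Ce^{-cn}.\tag{8}$$

The next theorem applies to all methods, including those that know a bound on the eigenvalues.

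**Theorem 2.** *There are absolute constants $C,n_0$ with the following property. Let the range of $A$ be non-closed. Let $(\lambda_j)$ be any non-negative, non-increasing summable sequence, and define $\kappa_k$ from it by (5). Let $n\ge n_0$, $K\ge1$ and $\kappa>0$. Suppose that an estimator satisfies*
$$\mathbb P\big\{\|\hat\theta-Qx\|>K\,r_n(\Sigma+\kappa I)\big\}\le10^{-5}\tag{9}$$
*for every $x\in M$ and every centred Gaussian law whose covariance $\Sigma$ has its $j$th eigenvalue at most $\lambda_j$ for all $j$. Then, for $1\le d\le n$,*
$$r_{n,d}\big(\min(\lambda_d,\kappa_{4n})I\big)\le CK^2\,r_n(\kappa I).\tag{10}$$
*In particular, let $x_0\in M\setminus\{0\}$, $e=Ax_0/\|Ax_0\|$ and $Qx=\langle Ax,e\rangle e$. If $n\|Ax_0\|^2\ge\lambda_1$, then*
$$\kappa\ge\kappa_{4n}/(CK^4).$$

We do not know whether the logarithm in (8) is necessary.

Recall that $Y_n=O(\varepsilon_n)$ a.co means that $\sum_n\mathbb P\{\|Y_n\|>C'\varepsilon_n\}<\infty$ for some $C'$.

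**Corollary 1.** *Let $Q=I$, and consider a countable family of ellipsoids, totally ordered by inclusion. There is a single sequence of estimators $\hat x_n$ such that, under (3), for every $M$ in the family and every $x\in M$,*
$$\hat x_n-x=O\big(r_n(\Sigma+\bar\kappa_nI)\log n\big)\quad\text{a.co},\qquad\bar\kappa_n=\max(\kappa_{\lceil cn\rceil},2^{-n}),\tag{11}$$
*where $r_n$ refers to $M$.*

**Corollary 2.** *Let $Q=I$ and $0<\gamma<1$. For $n\ge n_\gamma$, with $n_\gamma$ depending only on $\gamma$ and $L$, the closed ball with centre $\hat\theta$ and radius $C\sqrt{\log(4/\gamma)}\,\hat r$ contains $x$ with probability at least $1-\gamma$. This holds for every $x\in M$ and every law satisfying (3).*

**Example.** Let $A$ be a convolution on the circle with multipliers of order $(1+|k|)^{-b}$, $b>1/2$. Take $B=(A^*A)^\nu$ with $\nu>0$, $\alpha=2b\nu$, $Q=I$ and $p>1$.

(a) In Theorem 1, $R$ can be a Landweber operator $R_m=\sum_{i<m}(I-A^*A)^iA^*$. The constants then also depend on $A$ and $\nu$.

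(b) Suppose that the Fourier coefficients of the error have variances $O((1+|k|)^{-p})$, with $p<2b+1$ and $p\le2\alpha+2b$. Then (11) gives the rate $n^{-\alpha/(2\alpha+2b+1-p)}\log n$. This is the exponent approached in [10].

(c) Correlations can give much faster rates. Let $\zeta$ be a centred stationary Gaussian process with spectrum of order $(1+|k|)^{-p}$. Let $\xi=\psi\zeta$, with the continuous gain $\psi(s)=2+\sum_{l\ge1}l^{-2}\cos(4^ls)$. Without knowing $\psi$ or $p$, we obtain
$$\hat x_n-x=O\big(n^{-(p+1)\alpha/(2\alpha+2b+1)}\log^3n\big)\quad\text{a.co}.\tag{12}$$
If $2p\alpha>2b+1$, the solution is recovered faster than the empirical mean recovers $u_{ex}$.

(d) For $\lambda_j=j^{-p}$ with $p\le2\alpha+2b$, and fixed $K$, (9) forces $\kappa\gtrsim n^{-p}\asymp\kappa_n$. The level is therefore also necessary for the error in norm.

## Appendix A

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $L$. Between self-adjoint operators, $\preceq$ and $\asymp$ refer to quadratic forms. "With high probability" means with probability at least $1-Ce^{-cN}$. In proving Theorem 1 we may assume that $N$ is large.

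Condition (3) passes, with the same $L$, to linear images, to the $Z_i$ and to $\sqrt N(\bar u-u_{ex})$. If $X$ satisfies it, the triangle inequality for the Orlicz norm $\psi_1$, applied to $\|X\|^2=\sum_k\langle X,e_k\rangle^2$, gives
$$\mathbb P\big\{\|X\|^2>Ct\,\mathbb E\|X\|^2\big\}\le2e^{-t}.\tag{13}$$

For a self-adjoint trace class operator $S$, put
$$S^\sharp=S+\frac{\operatorname{tr}S}N\,I,\qquad\text{and, if }S\succeq0,\quad\operatorname{df}(S)=\operatorname{tr}S(I+S)^{-1}.$$
Testing on an infinite orthonormal sequence shows that $S^\sharp\preceq CS'^\sharp$ implies $\operatorname{tr}S\le C\operatorname{tr}S'$.

**Lemma 1.** *Let $X$ satisfy (3) with trace class covariance $S$, and let $\hat S=N^{-1}\sum_{i\le N}X_i\otimes X_i$ for independent copies $X_i$. There is $c_1=c_1(L)\in(0,1)$ such that, with high probability:*

*(i) if $\operatorname{df}(S)\le c_1N$, then $\frac12(I+S)\preceq I+\hat S\preceq\frac32(I+S)$;*

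*(ii) $\hat S^\sharp\asymp S^\sharp$;*

*(iii) $\operatorname{df}(\hat S)\le\operatorname{df}(S)+c_1N/2$.*

**Proof.** By [11, Theorem 9], for $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat S-S\|\le C\|S\|\max\Big\{\sqrt{\tfrac rN},\tfrac rN,\sqrt{\tfrac tN},\tfrac tN\Big\},\qquad r=\frac{\operatorname{tr}S}{\|S\|}.$$
Apply this to $(I+S)^{-1/2}X$ with $t=c_1N$. The bound is at most $C\sqrt{c_1}\le1/2$, which gives (i).

For $S\ne0$, apply (i) to $X/\sqrt\mu$ with $\mu=\operatorname{tr}S/(c_1N)$. This gives $\hat S+\mu I\asymp S+\mu I$. Bernstein's inequality and (13) give $\operatorname{tr}\hat S\asymp\operatorname{tr}S$, and (ii) follows.

The function df is concave, so $\mathbb E\operatorname{df}(\hat S)\le\operatorname{df}(S)$. Changing one $X_i$ changes $\operatorname{df}(\hat S)$ by at most $1$. The bounded differences inequality gives (iii). □

The next lemma analyses (6) after a change of variables. Its essential point is that the condition in (iii) concerns $S^2$ rather than $S$.

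**Lemma 2.** *Let $X$ be as in Lemma 1, and let $\hat S_1,\hat S_2,\hat S_3$ come from three independent samples of size $N$. Fix a bounded operator $J$ and $y\in H$. Put*
$$\Lambda=(I+\hat S_1\hat S_2)^{-1}J^*,\qquad\Theta=\hat S_1^{1/2}\hat S_2\Lambda,\qquad\Delta=J^*-\Lambda=\hat S_1^{1/2}\Theta,$$
$$F=\Lambda^*S\Lambda+\Theta^*\Theta,\qquad G=J\min(S,1)J^*,$$
$$\hat G=C_0(\Lambda^*\hat S_3\Lambda+\Theta^*\Theta)+\tfrac12(J\Delta+\Delta^*J^*).$$
*For a suitable $C_0=C_0(L)$, with high probability:*

*(i) $\hat G^\sharp\asymp(F+G)^\sharp$;*

*(ii) $\langle y,\Delta f\rangle^2\le C\|y\|^2\langle(F+G)f,f\rangle$ for all $f\in H$;*

*(iii) if $\operatorname{df}(S^2)\le c_1N/2$, then $F^\sharp\preceq CG^\sharp$.*

**Proof.** The inverse exists because $\hat S_1\hat S_2$ has non-negative spectrum. In this proof, norms and inner products of operators are Hilbert–Schmidt ones, and $\|V\|_S=\|S^{1/2}V\|$.

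For $f\in H$, let $E=(f\otimes f+I/N)^{1/2}$. Then $\|VE\|_S^2=\langle(V^*SV)^\sharp f,f\rangle$. If a bounded operator $V$ is independent of the $i$th sample, Lemma 1(ii) applied to $V^*X$ gives, with high probability,
$$\|VE\|_{\hat S_i}\asymp\|VE\|_S\quad\text{simultaneously for all }f.\tag{14}$$
We use (14) for four operators $V$.

Let $P$ be the spectral projection of $S$ on $(1,\infty)$, and $P'=I-P$. Put $g=J^*E$, $\ell=\Lambda E$, $a=\Theta E$ and $h=g-\ell=\hat S_1^{1/2}a$. Then
$$\mathsf F:=\langle F^\sharp f,f\rangle=\|\ell\|_S^2+\|a\|^2,\qquad\mathsf G:=\langle G^\sharp f,f\rangle=\|Pg\|^2+\|P'g\|_S^2 .$$
Define
$$\Phi(a')=\|g-\hat S_1^{1/2}a'\|_S^2+\|a'\|^2,$$
and define $\hat\Phi$ in the same way with $\hat S_2$ in place of $S$. The normal equation shows that $a$ minimizes $\hat\Phi$, and $\Phi(a)=\mathsf F$. With $W=S^{1/2}\hat S_1S^{1/2}$, we have
$$\min\Phi=\|(I+W)^{-1/2}S^{1/2}g\|^2 .\tag{15}$$
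The minimum is attained at $a_*=\Theta_*E$, where $\Theta_*$ depends only on the first sample and not on $f$.

*Proof of (i).* Let $v=(I+S^2)^{-1}S^{1/2}g$ and
$$\eta=\langle v,S^{1/2}g\rangle=\|v\|^2+\|S^{1/2}v\|_S^2=\operatorname{tr}\big(g^*S(I+S^2)^{-1}g\big).$$
Spectral calculus gives $\frac12\|P'g\|_S^2\le\eta\le\mathsf G$. By (14) with $V=S(I+S^2)^{-1}J^*$, we have $\langle(I+W)v,v\rangle\le C\eta$. The Cauchy–Schwarz inequality and (15) give $\eta^2\le C\eta\min\Phi$. Hence
$$\|P'g\|_S^2\le C\mathsf F.\tag{16}$$
Next,
$$\langle g,h\rangle-\|Pg\|^2=-\langle Pg,P\ell\rangle+\langle\hat S_1^{1/2}P'g,a\rangle .$$
Since $P\preceq S$, we have $\|P\ell\|\le\|\ell\|_S$. Using (14) with $V=P'J^*$, and then (16), we obtain
$$\big|\langle g,h\rangle-\|Pg\|^2\big|\le\tfrac12\|Pg\|^2+C\mathsf F.$$
Finally, (14) with $V=\Lambda$ gives $\|\ell\|_{\hat S_3}^2+\|a\|^2\asymp\mathsf F$. For $C_0$ large enough, it follows that
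$$\langle\hat G^\sharp f,f\rangle=C_0\big(\|\ell\|_{\hat S_3}^2+\|a\|^2\big)+\langle g,h\rangle\asymp\mathsf F+\|Pg\|^2 .$$
By (16), the right side is comparable to $\mathsf F+\mathsf G$.

*Proof of (ii).* We have
$$\langle y,\Delta f\rangle=\langle y,PJ^*f\rangle-\langle y,P\Lambda f\rangle+\langle\hat S_1^{1/2}P'y,\Theta f\rangle .$$
The vector $y$ is fixed, so Bernstein's inequality gives $\|P'y\|_{\hat S_1}^2\le2\|P'y\|_S^2\le2\|y\|^2$ with high probability. Apply the Cauchy–Schwarz inequality to each of the three terms.

*Proof of (iii).* The operator $W$ is the empirical covariance of $S^{1/2}X$, whose covariance is $S^2$. Lemma 1(i) and (15) give
$$\Phi(a_*)\le2\eta\le2\mathsf G.$$
Lemma 1(iii) gives $\operatorname{df}(\hat S_1^{1/2}S\hat S_1^{1/2})=\operatorname{df}(W)\le c_1N$. Conditionally on the first sample, we may therefore apply Lemma 1(i) to $\hat S_1^{1/2}X$ in the second sample. It shows that the Hessian of $\Phi$ is at most twice that of $\hat\Phi$. Both functions are quadratic, so
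$$\Phi(a)-\Phi(a_*)\le2\big(\hat\Phi(a_*)-\hat\Phi(a)\big)\le2\hat\Phi(a_*)\le C\Phi(a_*).$$
The last step is (14) with $V=J^*-\hat S_1^{1/2}\Theta_*$. Thus $\mathsf F\le C\mathsf G$. □

**Proof of Theorem 1.**

*Construction.* For each $\kappa\in\{2^i:i\in\mathbb Z,\ |i|\le n\}$ we build two candidates. Let $R$ minimize (4) for $S=\kappa I$. A minimizer exists by weak compactness. Projecting on the closure of the range of $Q$, we may assume $\operatorname{rank}R\le\operatorname{rank}Q$.

The first candidate is $R\bar u$, with squared radius $\beta(R)^2+N^{-1}\operatorname{tr}(R\hat\Sigma_3R^*)$.

For the second, let $q=\lfloor\log_2\min(N,\operatorname{rank}Q)\rfloor$. For $0\le j\le q$, apply Lemma 2 with
$$X=D_j^{-1/2}Z_1,\qquad J=N^{-1/2}RD_j^{1/2},\qquad y=N^{1/2}D_j^{-1/2}u_{ex},$$
and give the resulting objects the index $j$. The operator $\hat G_j$ is computable from the $Z_i$. Since $x\in M$, we have $\|y_j\|^2\le2^j$. By (6),
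$$R\tilde u_j-Ru_{ex}=\Lambda_j^*D_j^{-1/2}\sqrt N(\bar u-u_{ex})-\Delta_j^*y_j .\tag{17}$$

Write $\lambda_i(\cdot)$ for the $i$th largest positive eigenvalue, or $0$ if there is none. Let $U_0=\{0\}$. For $1\le j\le q$, let $U_j$ be spanned by $U_{j-1}$ and eigenvectors for the $2^j-1$ largest positive eigenvalues of $\hat G_j$, or for all of them if there are fewer. Let $U_{q+1}=H$, and let $\Pi_j$ be the projection on $U_{j+1}\ominus U_j$. The second candidate and its squared radius are
$$\sum_{j=0}^q\Pi_jR\tilde u_j\quad\text{and}\quad\beta(R)^2+\sum_{j=0}^q2^j|\mu_j|,\qquad\mu_j=\lambda_{2^j}(\hat G_j)+\frac{\operatorname{tr}\hat G_j}N .$$
Among all candidates, $(\hat\theta,\hat r)$ is one with the smallest radius. This choice does not involve $\bar u$.

There are $O(n\log n)$ applications of Lemmas 1 and 2, so all their conclusions hold together with high probability. We work on that event.

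*Proof of (7).* We claim that the mean square error of each candidate, conditionally on the $Z_i$, is at most $C$ times its squared radius. For the first candidate this is Lemma 1(ii).

For the second, every unit vector $f\perp U_j$ satisfies $\langle\hat G_j^\sharp f,f\rangle\le\mu_j$. Hence $\langle(F_j+G_j)f,f\rangle\le C\mu_j$, and Lemma 2(ii) yields
$$\|\Pi_j\Delta_j^*y_j\|^2\le C2^j\mu_j .$$
The random term of (17), projected by $\Pi_j$, has mean square at most $\operatorname{tr}(\Pi_jF_j\Pi_j)$. If $j<q$, or if $j=q$ and $\operatorname{rank}Q<N$, this operator has rank at most $2^{j+1}$ and norm at most $C\mu_j$. In the remaining case,
$$\operatorname{tr}F_q\le C\operatorname{tr}\hat G_q\le CN\mu_q\le C2^{q+1}\mu_q .$$
The ranges of the $\Pi_j$ are orthogonal, and $\|Ru_{ex}-Qx\|\le\beta(R)$. This proves the claim.

Given the $Z_i$, the error of the selected candidate is a constant vector plus a linear image of $\bar u-u_{ex}$. Inequality (13) gives (7).

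*Proof of (8).* Choose $c$ so that $k=\lceil cn\rceil\le c_1N/4$. Rounding $\kappa$ up to the grid at most doubles $r^2:=r_n^2(\Sigma+\kappa I)$, so assume that $\kappa$ is on the grid. We have
$$\beta(R)^2+\frac\kappa n\|R\|_{HS}^2\le r^2.$$
If $\kappa\ge\lambda_1$, the first candidate therefore has squared radius at most $Cr^2$.

Otherwise $\kappa^2\ge k^{-1}\sum_{i>k}\lambda_i^2$, and in particular $\lambda_{2k}\le\kappa$. The eigenvalues of $S_j=D_j^{-1/2}\Sigma D_j^{-1/2}$ are at most $\lambda_i/\kappa$. Hence $\operatorname{df}(S_j^2)\le2k\le c_1N/2$. Lemma 2 gives $\hat G_j^\sharp\preceq CG_j^\sharp$, and the min–max principle gives
$$0\le\mu_j\le C\big(\lambda_{2^j}(G_j)+N^{-1}\operatorname{tr}G_j\big).$$

Let $R'$ minimize (4) for $S=\Sigma+\kappa I$. Then $\|(R-R')T\|\le2r$. Write $R=R'+(R-R')$, and bound $\min(S_j,1)$ by $S_j$ on the first part and by $I$ on the second. This gives
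$$G_j\preceq\frac2N\Big[R'\Sigma R'^*+(R-R')D_j(R-R')^*\Big]\preceq8\cdot2^{-j}r^2I+V,\tag{18}$$
where $V\succeq0$ and $\operatorname{tr}V\le Cr^2$. Thus $\lambda_{2^j}(G_j)\le C2^{-j}r^2$.

To bound the trace, let $\Pi$ project on the span of the images under $R$ of the first $2k$ eigenvectors of $\Sigma$. By (18),
$$\operatorname{tr}(\Pi G_j)\le C(N2^{-j}+1)r^2.$$
Since $G_j\preceq N^{-1}R\Sigma R^*$ and $\lambda_{2k}\le\kappa$, we also have
$$\operatorname{tr}\big((I-\Pi)G_j\big)\le\frac\kappa N\|R\|_{HS}^2\le Cr^2 .$$
As $2^j\le N$, we conclude that $2^j\mu_j\le Cr^2$. Summing over $j$ gives (8).

Besides the rank bound, the proof uses only that the white noise risk of $R$ is within a constant of $r_n^2(\kappa I)$. □

The lower bound needs a dual form of (4), for which we follow the approach of [13]. Call a finite rank operator $\Omega\succeq0$ *$S$-admissible* if
$$\operatorname{tr}\Omega\le1\quad\text{and}\quad nT\Omega T^*\preceq S.$$
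Put $v(\Omega)=\operatorname{tr}(QB\Omega B^*Q^*)$. Let $\omega(S)$ be the supremum of $v$ over the $S$-admissible operators, and $\omega_d(S)$ the supremum over those of rank at most $d$.

**Lemma 3.** *If $S\succeq\kappa I$ for some $\kappa>0$, then*
$$\tfrac12\omega(S)\le r_n^2(S)\le\omega(S),\qquad\tfrac12\omega_d(S)\le r_{n,d}^2(S)\le\omega_d(S).$$

**Proof.** The criterion in (4) is the supremum of
$$\|(Q-RA)B\Omega^{1/2}\|_{HS}^2+n^{-1}\operatorname{tr}(RSR^*)$$
over finite rank $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$. This expression is affine in $\Omega$, and convex and weakly lower semicontinuous in $R$. All minimizations in $R$ can be restricted to the weakly compact ball $\|R\|_{HS}^2\le n\|QB\|^2/\kappa$. The minimax theorem [6] therefore allows us to exchange the infimum and the supremum.

For fixed $\Omega$, the minimum over $R$ is $v(\Omega')$, where
$$\Omega'=\Omega^{1/2}(I+U^*U)^{-1}\Omega^{1/2},\qquad U=\sqrt n\,S^{-1/2}T\Omega^{1/2}.$$
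The operator $\Omega'$ is always admissible. If $\Omega$ is admissible, then $\|U\|\le1$, so $\Omega'\succeq\Omega/2$. This proves the first assertion. Applying it to $B\Pi$ gives the second. □

To $\Omega=\sum_iw_i\phi_i\otimes\phi_i$, with $(\phi_i)$ orthonormal, we attach the prior $x=B\sum_ia_i\sqrt{w_i}\,\phi_i$. The $a_i$ are independent with density $\cos^2(\pi a/2)$ on $[-1,1]$. Then $x\in M$ and $\mathbb E\|Qx\|^4\le3v(\Omega)^2$.

Suppose that the Fisher information of the data about $(a_i)$ is at most $\iota I$. The matrix van Trees inequality [7] bounds the mean posterior covariance of $(a_i)$ from below by $(\pi^2+\iota)^{-1}I$. Every estimator therefore satisfies
$$\mathbb E\|\hat\theta-Qx\|^2\ge v(\Omega)/(\pi^2+\iota).\tag{19}$$
For Gaussian errors with covariance $S$ and an $S$-admissible $\Omega$, we can take $\iota=1$. This justifies the statement in Section 1.1.

**Proof of Theorem 2.** All constants here are absolute. We may assume $\kappa_{4n}>0$, since $r_{n,d}(0)=0$ by injectivity. Write $\omega(\tau)$ for $\omega(\tau I)$, and likewise for $\omega_d$. These functions are non-decreasing. Multiplying the argument by $s\ge1$ multiplies them by at most $s$.

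Fix $\tau>0$ and a $\tau I$-admissible $\Omega$ of rank at most $d$. Let $H_1$ be a $d$-dimensional subspace containing the range of $T\Omega^{1/2}$. Since the range of $A$ is not closed, the spectral subspace of $AA^*$ for $[0,\delta]$ is infinite-dimensional for every $\delta>0$. Hence there is an infinite-dimensional closed subspace $H_0\perp H_1$ with
$$\|P_0T\|^2\le\kappa/n,$$
where $P_i$ denotes the projection on $H_i$.

We shall choose at random a Gaussian law for $\xi=\varepsilon+X$, with $\varepsilon\in H_1$ and $X\in H_0$, having two properties for some $\varrho\ge0$.

**(A)** With probability at least $1-10^{-5}$, its covariance $\Sigma$ obeys the eigenvalue bounds, and there is $\Psi:H_0\to H_1$ with $\|\Psi\|\le2$ such that the covariance of $\varepsilon-\Psi X$ is at most $\varrho P_1$.

**(B)** After averaging over this random choice, the Fisher information of $(u_1,\dots,u_n)$ about $u_{ex}\in H_1$ is at most $(2n/\tau)I$.

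Property (A) says that a method which knows the law can cancel most of the error. Property (B) says that a method which does not know it cannot.

*Step 1: consequence of (A).* Put $V=(I+\Psi)P_0$. Then $\|V\|\le3$, $n\|VT\|^2\le9\kappa$ and $(I-V)\xi=\varepsilon-\Psi X$. Let $\Gamma$ be $(\Sigma+\kappa I)$-admissible. Writing $T=(I-V)T+VT$ gives
$$nT\Gamma T^*\preceq2\varrho P_1+50\kappa I .$$
Let $\Pi$ project on $\Gamma^{1/2}T^*H_1$, and split
$$\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_1=\Gamma^{1/2}\Pi\Gamma^{1/2},\quad\Gamma_2=\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}.$$
The operator $\Gamma_1$ has rank at most $d$ and is $(2\varrho+50\kappa)I$-admissible. Since $P_1T\Gamma_2=0$, the operator $\Gamma_2$ is $50\kappa I$-admissible. By Lemma 3,
$$r_n^2(\Sigma+\kappa I)\le r_*^2:=C\big[\omega(\kappa)+\omega_d(\kappa+\varrho)\big].$$

*Step 2: consequence of (B).* Draw $x$ from the prior attached to $\Omega$, independently of the law, and put $v=v(\Omega)$. Project $\hat\theta$ on the centred ball of radius $20\sqrt v$. By (B) and (19), the mean square error of the projected estimator is at least $v/12$.

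We now bound the same error from above. The event $\|Qx\|>20\sqrt v$ contributes at most
$$4\,\mathbb E\|Qx\|^4/(400v)\le0.03v.$$
On its complement the squared error is at most $1600v$. By (9) and Step 1, it is there at most $K^2r_*^2$ outside an event of probability $2\cdot10^{-5}$. Thus $v/12\le K^2r_*^2+0.062v$. Taking the supremum over $\Omega$ gives
$$\omega_d(\tau)\le CK^2\big[\omega(\kappa)+\omega_d(\kappa+\varrho)\big].\tag{20}$$

*Step 3: first random law.* Take $\tau=\lambda_{4n}/5$ and $\varrho=0$. Let $X\sim\mathcal N(0,\tau I)$ in a $4n$-dimensional subspace of $H_0$. Put $\varepsilon=\Psi X$, where the $d\times4n$ matrix $\Psi$ has independent $\mathcal N(0,1/(4n))$ entries.

The standard Gaussian bound for the largest singular value gives $\|\Psi\|\le2$ with probability at least $1-e^{-n/2}$. Then $\Sigma$ has rank $4n$ and norm at most $5\tau$. This proves (A).

Let $\mathbf X$ be the observed $n\times4n$ matrix with rows $X_i$, and let $\mathbf 1=(1,\dots,1)^\top$. Given $\mathbf X$, the $d$ columns of the remaining observations are independent Gaussian vectors with covariance $\mathbf X\mathbf X^\top/(4n)$. Their means are $\mathbf 1$ times the coordinates of $u_{ex}$. By the formula for the mean of an inverse Wishart matrix, the information in any unit direction is
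$$4n\,\mathbb E\big[\mathbf 1^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf 1\big]=\frac{4n^2}{\tau(3n-1)}\le\frac{2n}\tau .$$
This is (B), and (20) gives
$$\omega_d(\lambda_{4n})\le CK^2\omega(\kappa).\tag{21}$$

*Step 4: second random law.* By (21), we may assume $\kappa_{4n}\ge C_1\lambda_{4n}$ for a large absolute constant $C_1$. Take
$$\tau=\min(\lambda_d,\kappa_{4n})/5,\qquad\varrho=\lambda_{4n}.$$
Choose a finite range of indices $4n<j\le j_1$, with all $\lambda_j>0$, such that $\sigma=\sum_j\lambda_j^2\ge2n\kappa_{4n}^2$. Put $\pi_j=\lambda_j^2/\sigma$.

Let $\Xi$ be a matrix with independent rows $\mathcal N(0,\pi_jI_d)$. Given $\Xi$, define the error in orthonormal coordinates by
$$\varepsilon\sim\mathcal N(0,\tau I_d),\qquad X=\Xi\varepsilon+W,\qquad W_j\sim\mathcal N(0,\lambda_j/2),$$
with $\varepsilon$ and the $W_j$ independent.

For a unit vector $h$, the variable $\|\Xi h\|^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to $1$ and are at most $1/(2nC_1^2)$. Bernstein's inequality and a $1/4$-net with at most $9^d$ points give $\|\Xi^*\Xi-I\|\le1/2$ with probability at least $1-2e^{-n}$.

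On this event, the first $d$ eigenvalues of $\Sigma$ are at most $\frac52\tau+\frac12\lambda_{4n}\le\lambda_d$. By Weyl's inequality, the $(d+i)$th is at most $\lambda_{4n+i}/2\le\lambda_{d+i}$. With $\Psi=(\Xi^*\Xi)^{-1}\Xi^*$, we have $\|\Psi\|^2\le2$ and $\varepsilon-\Psi X=-\Psi W$. This proves (A).

For (B), let $\mathbf Y$ be the $n\times d$ matrix with rows $P_1u_i-u_{ex}$. The observations $P_1u_i$ carry information $(n/\tau)I$. Given them, and after integration over $\Xi$, the remaining columns of observations are independent centred Gaussian vectors with covariances
$$V_j=\tfrac12\lambda_jI_n+\pi_j\mathbf Y\mathbf Y^\top .$$
The derivative of $V_j$ with respect to $u_{ex}$ in a unit direction $h$ is
$$\dot V_j=-\pi_j\big(\mathbf 1(\mathbf Yh)^\top+(\mathbf Yh)\mathbf 1^\top\big).$$
Since $\mathbb E\|\mathbf Yh\|^2=n\tau$, these columns contribute
$$\sum_j\tfrac12\mathbb E\operatorname{tr}\big[(V_j^{-1}\dot V_j)^2\big]\le8n^2\tau\sum_j\frac{\pi_j^2}{\lambda_j^2}=\frac{8n^2\tau}\sigma\le\frac n\tau .$$
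This proves (B).

Now (20) and (21) give $\omega_d(\min(\lambda_d,\kappa_{4n}))\le CK^4\omega(\kappa)$. By Lemma 3, this is (10).

For the last assertion, $R=e\otimes e$ shows that $r_n^2(\kappa I)\le\kappa/n$. Write $x_0=Bz_0$ with $\|z_0\|\le1$. A multiple of $z_0\otimes z_0$ shows that
$$\omega_1(\kappa_{4n})\ge\min(\|Ax_0\|^2,\kappa_{4n}/n)=\kappa_{4n}/n.$$
Apply the preceding bound with $d=1$. □

**Proof of Corollary 1.** We use Lepskii's idea [12]. Enumerate the family and order its first $n$ members from largest to smallest. For each of them, form the closed ball given by (7) with $t=3\log n$. Intersect these balls in that order for as long as the intersection is non-empty. Let $\hat x_n$ be the element of minimal norm of the last non-empty intersection.

Suppose that $x\in M$ and that $M$ is among these $n$ members. Outside an event of probability $n(2n^{-3}+Ce^{-cn})$, the point $x$ lies in the ball for $M$ and in all earlier balls. Then $\hat x_n$ also lies in the ball for $M$. By (8), that ball has diameter at most $C\,r_n(\Sigma+\bar\kappa_nI)\log n$ outside an event of probability $Ce^{-cn}$. These probabilities are summable. □

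**Proof of Corollary 2.** Take $t=\log(4/\gamma)$ in (7), and choose $n_\gamma\ge7$ such that $Ce^{-cn_\gamma}\le\gamma/2$. □

**Proof of the assertions in the Example.** Constants may now depend on the parameters of the example. Let $\mathcal P_d$ retain the Fourier modes $|k|\le d$.

(a) The usual filter bounds give $\beta(R_m)\lesssim(m+1)^{-\nu}$ and $\|R_m\|_{HS}^2\lesssim m^{1+1/(2b)}$. In Lemma 3, a multiple of $\mathcal P_{2d}-\mathcal P_d$ gives
$$r_{n,2d}^2(\kappa I)\gtrsim\min\big(d^{-2\alpha},\kappa d^{2b+1}/n\big).\tag{22}$$
Optimizing in $m$ and $d$ shows that
$$r_n^2(\kappa I)\asymp\min\{1,(\kappa/n)^{2\alpha/(2\alpha+2b+1)}\},$$
and that some $R_m$ attains this order.

(b) The variance bound gives $\sum_{j>k}\lambda_j\lesssim k^{1-p}$. Hence $\lambda_j\lesssim j^{-p}$ and $\bar\kappa_n\lesssim n^{-p}$. For $d\le n$, the operator $R=A^{-1}\mathcal P_d$ gives
$$r_n^2(\Sigma+\bar\kappa_nI)\lesssim d^{-2\alpha}+d^{2b+1-p}/n.$$
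Take $d=\lfloor n^{1/(2\alpha+2b+1-p)}\rfloor$.

(c) Since $\psi$ is bounded, $\bar\kappa_n\lesssim n^{-p}$. Choose $l$ with $4^l\asymp n^a$, where $a$ is a large constant, and define
$$Vu=\psi\cdot\mathcal P_n\big(2l^2\cos(4^ls)\,u\big).$$
Then $\|V\|\lesssim l^2$ and $\|VA\|\lesssim l^24^{-lb}$.

We have $2l^2\cos(4^ls)\psi=1+h$. The Fourier coefficients of $h$ vanish for $|k|<4^l/2$, and the sum of their moduli is $O(l^2)$. Consequently
$$(I-V)\xi=\psi\big[(I-\mathcal P_n)\zeta-\mathcal P_n(h\zeta)\big],\qquad\mathbb E\|\mathcal P_n(h\zeta)\|^2\lesssim l^4n4^{-lp}.$$
For $a$ large, the covariance of $(I-V)\xi$ has norm $O(n^{-p})$, and $\|VA\|^2=O(n^{-p-1})$. Taking $R=A^{-1}\mathcal P_d(I-V)$ in (4) gives
$$r_n^2(\Sigma+\bar\kappa_nI)\lesssim d^{-2\alpha}+d^{2b+1}n^{-p-1}\log^4n .$$
The choice $d\asymp n^{(p+1)/(2\alpha+2b+1)}$ and (11) give (12).

(d) Use (10) with rank bound $n$, for which $\min(\lambda_n,\kappa_{4n})\asymp n^{-p}$. Since $p\le2\alpha+2b$, we can take $d\asymp n^{(p+1)/(2\alpha+2b+1)}$ with $2d\le n$ in (22). Comparison with the order of $r_n(\kappa I)$ found in (a) gives $\kappa\gtrsim n^{-p}$. □
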